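# WHY DELETION REWARDS MAKE AGENTS ASK TWICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On independent noiseless bits, an agent maximizing the observation-deletion reward spends an even budget on repeated pairs and learns half as much as it could. Anonymous (2027) proved this together with an exact reward–information frontier and a matching formula for time weights. We give a simpler proof of the three statements at full strength. For each queried bit, record how far its query count falls below two. Information is determined by the sum of these deviations, and reward by the sum of their absolute values. Optimal policies are those whose deviations vanish, and the triangle inequality gives the tradeoff. One cyclic schedule with a randomized period attains the whole frontier, with no case distinction on dimension, budget or threshold.

## 1 INTRODUCTION

Give an agent six queries to a supply of unknown fair bits. Three repeated pairs earn three bits of deletion reward and reveal three bits. Splitting one pair into two fresh queries reveals an extra bit, while merging two pairs reveals one fewer. Both changes cost one bit of reward. Information responds to the direction of a departure from pairing, and reward responds only to its size.

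| Query counts | Two minus each count | Reward | Information |
|---|---|---|---|
| 1, 1, 1, 1, 1, 1 | 1, 1, 1, 1, 1, 1 | 0 | 6 |
| 2, 2, 1, 1 | 0, 0, 1, 1 | 2 | 4 |
| 2, 2, 2 | 0, 0, 0 | 3 | 3 |
| 3, 2, 1 | −1, 0, 1 | 2 | 3 |
| 4, 2 | −2, 0 | 2 | 2 |

Table 1: The same deviations determine both objectives. Reward is three minus half the sum of their absolute values. Information is three plus half their signed sum.

The deletion reward was proposed by Elmoznino et al. (2026), extending NDIGO (Azar et al., 2019). Anonymous (2027) determined its maximizers over all adaptive policies in the noiseless bit model. Their allocation theorem consists of a pairing law (their Proposition 1), a frontier (their equation (5)) and a weighted version (their Proposition 2). Theirs is the only earlier proof we know. It derives pairing from a counting bound and its equality case, bounds the frontier by a second count, and attains the frontier in three separate regimes.

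We replace both counts and the equality analysis by the identity shown in Table 1, and the three regimes by one construction. The original argument for the pairing law alone is already a few lines long, so the saving there is small. The larger saving is in the frontier. Sections 2 and 3 contain the whole proof and assume no result from earlier papers. Appendix A recovers the accompanying refinements.

## 2 Queries and credit

Fix integers $d,T\ge1$ and draw $\theta$ uniformly from $\{0,1\}^d$. At time $k\le T$, a policy draws a coordinate $A_k\sim\pi(\cdot\mid h_{k-1})$ and sees $Y_k=\theta_{A_k}$, where $h_k=(A_1,Y_1,\dots,A_k,Y_k)$. A **schedule** is a query sequence chosen in advance. A random schedule independent of $\theta$ is also a policy: draw each query from its conditional law given the earlier queries. We work in bits. Multiplying rewards and information by $\ln2$ gives the units of Anonymous (2027).

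For a set $S$ of times, let $p_S$ be the uniform law on the subcube

$$\{z\in\{0,1\}^d:\ z_{A_t}=Y_t\text{ for all }t\in S\}.$$

Write $[k]=\{1,\dots,k\}$. At time $k$, the full predictor uses $p_{[k-1]}$. The interventional masked predictor drops the likelihood of one outcome $Y_j$, so it uses $p_{[k-1]\setminus\{j\}}$. The deletion reward is

$$G=\sum_{1\le j<k\le T}g_{jk},\qquad g_{jk}=\log_2\frac{p_{[k-1]}(z_{A_k}=Y_k)}{p_{[k-1]\setminus\{j\}}(z_{A_k}=Y_k)}.\tag{1}$$

The two objectives are reward $R(\pi)=\mathbb E_\pi G$ and information $U(\pi)=I_\pi(\theta;h_T)$.

We evaluate these definitions as Anonymous (2027) do. Each probability in (1) is $1$ if a retained time queried $A_k$, and $1/2$ otherwise. The ratio is therefore $2$ when $j$ is the only earlier query of $A_k$, and $1$ otherwise.

Let $Q$ be the set of queried coordinates. The likelihood of $h_T$ given $\theta=z$ is $\prod_t\pi(A_t\mid h_{t-1})\mathbf 1\{z_{A_t}=Y_t\}$. The policy factors do not involve $z$, so the posterior is $p_{[T]}$, whose entropy is $d-|Q|$. With $N_i$ the number of queries to coordinate $i$, we obtain

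$$G=\sum_{i\in Q}\mathbf 1\{N_i\ge2\},\qquad U(\pi)=\mathbb E_\pi|Q|.\tag{2}$$

## 3 How deviations from pairing determine the optimum

### 3.1 Reward and information share one vector

For $i\in Q$, define the **deviation** $x_i=2-N_i$, and put $\|x\|=\sum_{i\in Q}|x_i|$. Every integer $n\ge1$ satisfies

$$2\cdot\mathbf 1\{n\ge2\}=n-|2-n|,\qquad 2=n+(2-n).$$

The counts $N_i$ add up to $T$. Summing over $i\in Q$ gives, on every path,

$$\boxed{\,2G=T-\sum_{i\in Q}|x_i|,\qquad 2|Q|=T+\sum_{i\in Q}x_i.\,}\tag{3}$$

**Proposition 1 (pairing).** Let $T$ be even and $d\ge T$. A policy maximizes $R$ if and only if it almost surely queries $T/2$ coordinates twice each. Such a policy has $R=U=T/2$, whereas $\max_\pi U(\pi)=T$.

The schedule $1,1,2,2,\dots$ has $x=0$. By (3), the maximizers are therefore exactly the policies with $x=0$ almost surely, and these have $G=|Q|=T/2$. Finally, $|Q|\le T$, with equality for the schedule $1,2,\dots,T$. ∎

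### 3.2 One cyclic schedule attains the frontier

Now let $d$ and $T$ be arbitrary, and set $c^*=\min(d,\lfloor T/2\rfloor)$.

**Proposition 2 (frontier).** The largest reward is $c^*$. For each real $r\in[0,c^*]$,

$$\max_{\pi:\,R(\pi)\ge r}U(\pi)=\min(d,T-r).\tag{4}$$

Adding the identities in (3) gives $G+|Q|\le T$. Since $G\le|Q|\le d$, the integer $G$ is at most $c^*$, and $U\le\min(d,T-R)$.

To attain the bound, draw $c\in\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$, and spend the budget on the cycle

$$1,2,\dots,m,\ 1,2,\dots,m,\ \dots,\qquad m=\min(d,T-c).$$

Because $c\le c^*$, we have $\max(1,c)\le m\le T-c$. The schedule thus visits all $m$ coordinates and returns to the first $c$, so $R\ge\mathbb Ec=r$. The function $s\mapsto\min(d,T-s)$ is affine between consecutive integers, so $U=\mathbb Em=\min(d,T-r)$. Taking $r=c^*$ also attains the largest reward. ∎

### 3.3 Weights and unmatched times

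Fix weights $w_{jk}\ge0$ and write $G_w=\sum_{j<k}w_{jk}g_{jk}$ and $R_w(\pi)=\mathbb E_\pi G_w$. A matching is a set of disjoint pairs of times, and its weight is the sum of their weights. Let $W$ be the largest weight of a matching. On a given path, let $M$ be the matching that joins the first two query times of each repeated coordinate.

**Proposition 3 (time weights).** Let $d\ge T$. On every path $G_w$ is the weight of $M$, and $\max_\pi R_w(\pi)=W$. If $T$ is even and all weights are at least $\varepsilon>0$, every policy satisfies

$$R_w(\pi)\le W-\frac{\varepsilon}{2}\,\mathbb E_\pi\|x\|.\tag{5}$$

In that case every maximizer almost surely queries $T/2$ coordinates twice each, and has $U=T/2$.

Section 2 showed that $g_{jk}=\mathbf 1\{(j,k)\in M\}$. Hence $G_w$ is the weight of $M$, which is at most $W$. Any matching occurs as $M$ for some schedule: query coordinate $j$ at both times of each pair $j<k$, and coordinate $t$ at each unmatched time $t$. The maximum is therefore $W$.

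By (3), $M$ leaves $T-2G=\|x\|$ times unmatched. For even $T$, pairing these times arbitrarily adds weight at least $\varepsilon\|x\|/2$, and the total is still at most $W$. Taking expectations proves (5), which forces $x=0$ almost surely at a maximizer. ∎

## 4 Related work and conclusion

**Predictive rewards and their optima.** Propositions 1–3 are due to Anonymous (2027), apart from the quantitative form (5). The evaluation (2), the correspondence with matchings and the idea of joining unmatched times are also theirs. Their Appendix B.5 attains the frontier separately for $T\le d$, for $T>d$ with a low threshold, and for $T>d$ with a high threshold, using two kinds of allocation. Our contributions are identity (3) and the cyclic construction that removes those cases.

Elmoznino et al. (2026) express the expected reward as information gain minus a residual. For a fixed schedule, Anonymous (2027) identify it with dual total correlation (Han, 1978; Austin, 2020). Viteri et al. (2026) show that several other intrinsic objectives have maximizers whose evidence is strictly dominated by that of another policy.

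**Standard ingredients.** The description of adaptive bit queries by subcubes is familiar from decision trees, and counting uncovered vertices is standard in matching theory (Lovász and Plummer, 1986). The cycle is an ordinary round-robin schedule. Mixing two deterministic policies to meet one constraint is standard in constrained control (see Piunovskiy and Zhang, 2023), and Anonymous (2027) likewise randomize between adjacent allocations.

In the noiseless bit model, deletion reward is half the budget minus half the $\ell_1$ deviation from pairing. The same deviations give the information acquired and the number of unmatched times, so one identity serves all three parts of the theorem. The argument does not address noisy reports or correlated bits.

## REPRODUCIBILITY STATEMENT

Every claim can be checked by hand from definition (1). No code or data is used.

## USE OF AI

This note, including its proofs, was written by an AI system, Claude. The proofs have not been machine-checked.

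## REFERENCES

Anonymous. **What Predictive-Improvement Rewards Make Agents Collect.** Under double-blind review at ICLR, 2027.

Tim Austin. **Multi-variate correlation and mixtures of product measures.** Kybernetika, 56(3):459–499, 2020.

Mohammad Gheshlaghi Azar, Bilal Piot, Bernardo Avila Pires, Jean-Bastien Grill, Florent Altché, and Rémi Munos. **World Discovery Models.** arXiv:1902.07685, 2019.

Eric Elmoznino, Sangnie Bhardwaj, Johannes von Oswald, Rajai Nasser, Blaise Agüera y Arcas, João Sacramento, Rif A. Saurous, and Guillaume Lajoie. **Can In-Context Learning Support Intrinsic Curiosity?** arXiv:2606.19476, 2026.

Te Sun Han. **Nonnegative entropy measures of multivariate symmetric correlations.** Information and Control, 36(2):133–156, 1978.

László Lovász and Michael D. Plummer. **Matching Theory.** North-Holland, 1986.

Alexey Piunovskiy and Yi Zhang. **Extreme occupation measures in Markov decision processes with a cemetery.** arXiv:2307.03158, 2023.

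Scott W. Viteri, Laura Gomezjurado Gonzalez, and Clark Barrett. **When Do Intrinsic Rewards Lead to Exploration?** arXiv:2610.02159, 2026.

## A REFINEMENTS OF THE ALLOCATION THEOREM

The main proof does not use this appendix. It recovers refinements from Sections 3 and 5.1 and Appendices B and I of Anonymous (2027).

### A.1 Odd budgets and small dimension

For any $d$ and $T$, the bound $R\le U$ and (4) place the information of every reward maximizer in $[c^*,\min(d,T-c^*)]$. Proposition 2 attains the upper endpoint. When $T\ge2$, the cycle of period $c^*$ attains the lower endpoint, since it completes at least two passes. If $T\ge2d$, both endpoints equal $d$, so every maximizer learns all of $\theta$.

For odd $T\le d$, identity (3) shows that a policy is optimal exactly when $\|x\|=1$ almost surely. Its queries then form pairs together with one single query or one triple.

### A.2 Near-optimal policies

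Let $T\le d$ be even, let all weights be at least $\varepsilon>0$, and suppose $R_w(\pi)\ge W-\delta$. Then (5) gives $\mathbb E_\pi\|x\|\le2\delta/\varepsilon$. The integer $\|x\|=T-2G$ is even, so it is at least $2$ whenever $x\ne0$. Together with (3), this gives

$$\Pr\nolimits_\pi(x\ne0)\le\delta/\varepsilon,\qquad |U(\pi)-T/2|\le\delta/\varepsilon.\tag{A.1}$$

The unweighted reward corresponds to $\varepsilon=1$ and $W=T/2$.

### A.3 Zero weights and a fixed interval

Let $d\ge T$, and let $\nu$ be the fewest pairs in a matching of weight $W$. Under any maximizer of $R_w$, the matching $M$ almost surely has weight $W$. Thus $|Q|\le T-G=T-|M|\le T-\nu$. The schedule in Section 3.3, applied to such a matching with $\nu$ pairs, attains equality. The greatest information among maximizers is therefore $T-\nu$.

For $w_{jk}=\mathbf 1\{k-j=L\}$ with an integer $L\ge1$, the pairs of weight one form a path on each residue class modulo $L$. A path with $n$ vertices has a largest matching of $\lfloor n/2\rfloor$ pairs, and pairs of weight zero can be discarded. If the classes have sizes $n_1,\dots,n_L$, then $W=\nu=\sum_s\lfloor n_s/2\rfloor$.

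### A.4 Self-fitted masked predictors

Here we follow the argument of Anonymous (2027). Let $d\ge T$, and let $S_{jk}$ consist of $A_1,\dots,A_k$ and the outcomes $Y_t$ with $t<k$ and $t\ne j$. Define $V_w(\pi)$ like $R_w(\pi)$, with the denominator in (1) replaced by $\Pr_\pi(Y_k\mid S_{jk})$.

Both denominators predict $Y_k$ from $S_{jk}$. By Gibbs' inequality, the true conditional law has the larger expected log score, so $V_w\le R_w$. The denominators agree for a fixed schedule, and a fixed schedule attains $W$. Hence $\max_\pi V_w(\pi)=W$, and every maximizer of $V_w$ maximizes $R_w$. Bounds (5) and (A.1) also hold with $V_w$ in place of $R_w$.
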